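\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ran}{Ran}

\title{Delocalized states of the randomly weighted Laplacian\\ on non-hyperfinite networks of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Laplacian on networks of bounded degree with independent coupling strengths, whose common density is bounded above and below on an interval $[a,b]\subset(0,\infty)$ and vanishes elsewhere. The ratio $b/a$, the degree heterogeneity and the number of short loops are arbitrary. We prove that the spectrum almost surely has a continuous component on every ergodic unimodular network on which the associated random walk has positive speed. This includes every Cayley graph of a finitely generated non-amenable group. Consequently, a sequence of finite networks can be completely localized only if it is hyperfinite, meaning that deleting an arbitrarily small number of edges per node cuts it into pieces of bounded size. On large expanders, a positive expected fraction of the eigenvectors have inverse participation ratio below any given threshold. For networks that resemble their ergodic, positive-speed limit up to distances of order $\log N$, a positive fraction of the eigenvector weight lies on polynomially small components. The method also gives continuous spectrum for weak on-site disorder. We do not prove absolute continuity.
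\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion, vibration and synchronization on a network are governed by the eigenvectors of its Laplacian. Two kinds of heterogeneity tend to localize these eigenvectors. Unequal degrees act like a random potential \cite{HN}, and unequal coupling strengths scatter waves along the edges. It is natural to ask whether enough heterogeneity can localize essentially all of them.

Da Silva, Tapias, Sollich and Metz \cite{source} found that it can, in the limit of infinite mean degree. When the couplings are of the order of the inverse mean degree, all bulk eigenvectors of their limiting model are localized, however weak the fluctuations of the rescaled degrees. The multifractal exponents satisfy $\tau(q)=0$ for $q>1/2$. They identify the mechanism as statistical localization \cite{TS}: an eigenvector selects a few nodes by their degrees, and the geometry of the network plays no part. This raises the question of whether complete localization without a geometric cause is also possible at finite connectivity. More generally, on which networks can the Laplacian be completely localized?

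Rigorous delocalization results at bounded degree have depended on a particular geometry. On regular trees, absolutely continuous spectrum was established by Klein \cite{Klein}, extended to new regimes by Aizenman and Warzel \cite{AW13}, and delimited by mobility edges by Aggarwal and Lopatto \cite{AgLo}. Arras and Bordenave \cite{AB} treated Galton--Watson trees with small relative degree fluctuations. Results for finite graphs, such as \cite{BL,AS,LL}, use the scarcity of short loops. Recent preprints prove absolutely continuous spectrum at weak disorder on a hyperbolic square lattice and related graphs \cite{BO}, and on $\mathbb Z^d$ with $d\ge3$ \cite{OAI}. For general graphs there is a sufficient condition for continuous spectrum in terms of tunnelling amplitudes \cite{AW16}, which has to be verified for each model. We know of no published result that covers all expanders or all non-amenable groups, even at weak disorder.

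In this work we show that complete localization always requires a geometric cause. We assume bounded degrees and independent positive couplings, with a density bounded above and below on its support $[a,b]$. The disorder need not be weak. We obtain the following results.
\begin{enumerate}
\item On an ergodic unimodular network, positive speed of the random walk implies continuous spectrum (Theorem~\ref{t:inf}). The speed is positive whenever the network is not hyperfinite.
\item A completely localized sequence of finite graphs is hyperfinite. On large expanders, a positive expected fraction of the eigenvectors have inverse participation ratio below any fixed threshold (Theorem~\ref{t:fin}).
\item If finite graphs agree with such a positive-speed network up to distances of order $\log N$, then a positive expected fraction of the eigenvectors have $\tau(q)<0$ for all $0<q<1$ (Theorem~\ref{t:poly}). This applies to the configuration model with any bounded degree distribution that produces a giant component.
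\item The first result also holds for the unweighted Laplacian with a weak on-site potential whose density is of the same type (Theorem~\ref{t:and}). In particular, it holds for the Anderson model on every finitely generated non-amenable group.
\end{enumerate}

The proof uses the row constraint of the Laplacian. This constraint makes the resolvent at negative energies the generating function of a random walk. Jensen's inequality carries the resulting lower bound to the spectrum, where it gains an exponential factor if the walk has positive speed. The rows of the resolvent are then far from summable, which produces more resonances than a localized state can contain.

Several ingredients have precedents. The link between non-summability and resonances is due to Aizenman and Warzel \cite{AW13,AW16} and rests on the Simon--Wolff criterion \cite{SW}. Bounding an averaged logarithm by subharmonicity goes back to Herman \cite{Herman}, and potential theory also enters the argument of \cite{BO}. Our comparison between distance and spectrum is related to Carne's heat kernel bound \cite{Carne}.

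The paper is organized as follows. Section~\ref{s:def} defines the model and the observables. Section~\ref{s:core} contains the central estimate, and section~\ref{s:res} derives the four theorems from it. Section~\ref{s:sum} discusses their scope. The appendices contain the potential-theoretic lemma, the resampling lemma, the relation between speed and hyperfiniteness, and the changes needed for on-site disorder.

\section{The Laplacian of a network and its spectral observables}
\label{s:def}

Fix an integer $\Delta\ge2$, numbers $0<a<b$, and a probability density $p_J$ such that
\[
0<p_-\le p_J\le p_+<\infty\ \text{ on }[a,b],\qquad p_J=0\ \text{ elsewhere}.
\]
All graphs are simple and have degrees at most $\Delta$. Given the graph, the couplings $J_e$ on its edges are independent with density $p_J$. For an edge $e=\{i,j\}$ we put $\nabla_e=\delta_i-\delta_j$, with either orientation. The weighted and unweighted Laplacians are
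\[
L=\sum_eJ_e\nabla_e\nabla_e^{T},\qquad L_0=\sum_e\nabla_e\nabla_e^{T}.
\]
They satisfy $0\le aL_0\le L\le bL_0\le\Lambda$, where $\Lambda=2\Delta b$. We write $|Z|$ for the Lebesgue measure of $Z\subset\mathbb R$, and $c,C$ for positive constants that may change from line to line.

\paragraph{Finite graphs.}
Let $\psi_1,\dots,\psi_N$ be a real orthonormal eigenbasis of $L$ on a graph with $N$ nodes, with eigenvalues $\lambda_\mu$. The moments of an eigenvector are $I_q(\psi)=\sum_i|\psi_i|^{2q}$. The inverse participation ratio is $I_2$, and the multifractal exponents describe the scaling $I_q\sim N^{-\tau(q)}$. The mean weight on small components is
\[
W_N(\epsilon)=\frac1N\,\E\sum_{\mu,i}\psi_{\mu,i}^2\,\one\{\psi_{\mu,i}^2\le\epsilon\}.
\]
A sequence of graphs with $N\to\infty$ is \emph{completely localized} if $\lim_{\epsilon\to0}\limsup_NW_N(\epsilon)=0$. This says that nearly all eigenvectors have nearly all their weight on boundedly many nodes. These nodes may be far apart, so the definition includes statistical localization.

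The sequence is \emph{hyperfinite} \cite{Elek} if for each $\alpha>0$ there is an $n$ such that every graph in it can be cut into components of at most $n$ nodes by deleting at most $\alpha N$ edges.

\paragraph{Unimodular networks.}
By a \emph{network} we mean a random connected rooted graph $(\cG,o)$ that is unimodular. That is, it obeys the mass transport principle
\[
\E\sum_jF(\cG,o,j)=\E\sum_jF(\cG,j,o)
\]
for all measurable $F\ge0$ that are invariant under isomorphisms. Examples are Cayley graphs and the component of a uniformly chosen node in a finite graph. A network is \emph{ergodic} if every event that does not depend on the root has probability $0$ or $1$. It is \emph{hyperfinite} if it can be cut into finite components by deleting a jointly unimodular random set of edges with arbitrarily small mean degree.

We use the following standard facts; see \cite{AL} for background. Every sequence of finite graphs has a subsequence that converges locally to a network. Every network is a mixture of ergodic ones. Adding independent couplings preserves unimodularity, and for infinite networks it preserves ergodicity.

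The matrix $P=1-L/\Lambda$ is symmetric and stochastic. Its entries on the diagonal and on edges are at least
\[
m=a/\Lambda\le1/4.
\]
Let $X_t$ be the random walk with transition matrix $P$ started at $o$, and let $d$ be the graph distance. By mass transport, the weighted network seen from $X_t$ has the same law for all $t$. Hence $\E\,d(o,X_t)$ is subadditive, and the \emph{speed} is
\[
v=\lim_{t\to\infty}\frac{\E\,d(o,X_t)}t=\inf_{t\ge1}\frac{\E\,d(o,X_t)}t .
\]
A network that is not hyperfinite has $v>0$ (appendix~\ref{a:hyp}).

\paragraph{The resolvent.}
Let $G(z)=(L-z)^{-1}$. The local density of states $\rho_i$ is the spectral measure of $\delta_i$, and the spectral density is $\rho=\E\rho_o$. For an edge $f$, let $\rho_f$ be the spectral measure of $\nabla_f$. At a real energy $\lambda$ we write
\[
G(u,w)=\lim_{\eta\downarrow0}\langle u,G(\lambda+i\eta)w\rangle,\qquad G_{ij}=G(\delta_i,\delta_j),\qquad g_{ef}=G(\nabla_e,\nabla_f).
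\]
Each of these limits exists for almost every $\lambda$.

We call $\lambda$ \emph{lossless} if $G(u,w)$ exists and is real for all real, finitely supported $u,w$. If $L$ has pure point spectrum, almost every $\lambda$ is lossless. We call $\lambda$ \emph{regular} if $\Ran(L-\lambda)$ contains every finitely supported vector $w$. In that case $L-\lambda$ is injective, $Gw=(L-\lambda)^{-1}w$ is a vector in $\ell^2$, and $G(u,w)=\langle u,Gw\rangle$. Regular energies are therefore lossless. On a finite graph, every energy other than the eigenvalues is regular.

Suppose that $J'$ is obtained from $J$ by adding $s$ to $J_f$. Primes will denote quantities computed from $J'$. The resolvent identity gives
\begin{equation}\label{rank1}
G'(u,w)=G(u,w)-\frac{s\,G(u,\nabla_f)\,G(\nabla_f,w)}{1+sg_{ff}} .
\end{equation}
If $\lambda$ is lossless for both $J$ and $J'$, the denominator is nonzero, because $(1+sg_{ff})(1-sg'_{ff})=1$. If $\lambda$ is regular for $J$ and the denominator is nonzero, then $\lambda$ is regular for $J'$, and \eqref{rank1} holds for all $u\in\ell^2$. It follows that, when $g_{ff}\neq0$, the quantities
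\[
\Sigma_f=J_f-1/g_{ff}\qquad\text{and, at regular energies,}\qquad\chi_f=G\nabla_f/g_{ff}
\]
do not depend on $J_f$. We call the edge $f$ \emph{tunable} at $\lambda$ if $a<\Sigma_f<b$. At a regular energy, setting $J_f=\Sigma_f$ turns $\chi_f$ into an eigenvector with eigenvalue $\lambda$.

We need three classical facts \cite{SW,AWbook}.
\begin{itemize}
\item[(F1)] \emph{Weak $L^1$ bound.} There is an absolute constant $C_0$ such that $|\{\lambda:|G(u,w)|\ge y\}|\le C_0\|u\|\|w\|/y$ for all $u,w\in\ell^2$ and $y>0$.
\item[(F2)] \emph{Spectral averaging.} Fix a Borel set $Z$ and all couplings except $J_f$. Then $\int_a^b\rho_f(Z)\,dJ_f\le|Z|$. If almost every energy is lossless for one value of $J_f$, this integral equals $|\{\lambda\in Z:f\text{ is tunable}\}|$.
\item[(F3)] \emph{Aronszajn--Donoghue theorem.} If $J'$ differs from $J$ exactly at $f$, then the pure point part of $\rho_f$ is its restriction to $\{\lambda:\nabla_f\in\Ran(L'-\lambda)\}$.
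\end{itemize}

\section{The resolvent on networks with positive speed}
\label{s:core}

Throughout this section, $\cG$ is a network with speed $v>0$ that is ergodic when conditioned to be infinite. When $\cG$ is infinite, the spectrum of $L_0$ is then almost surely a fixed compact set $\sigma_0$. Define
\[
K=\bigcup_{\xi\in\sigma_0}[a\xi,b\xi],\qquad \cO=\bigcup_{\xi\in\sigma_0\setminus\{0\}}(a\xi,b\xi).
\]
The compact set $K\setminus\cO$ is countable, since each of its nonzero points is an endpoint of a component of $\cO$.

Whenever $L_0$ has spectrum $\sigma_0$, the spectrum of $L$ lies in $K$. To see this, let $\lambda\ge0$ lie outside $K$, so that $\sigma_0$ misses $[\lambda/b,\lambda/a]$. Split $u=u_++u_-$ according to the spectrum of $L_0$ above and below this interval. The bounds $aL_0\le L\le bL_0$ give $\mathrm{Re}\,\langle u_+-u_-,(L-\lambda)u\rangle\ge c\|u\|^2$, so $L-\lambda$ is invertible.

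Our central estimate says that the vectors $\chi_f$ have large norm on any network that looks like $\cG$ over a long distance.

\begin{proposition}\label{p:core}
There are $c,C_1>0$ and a compact set $I\subset\cO$ such that the following holds for all large integers $t$. Let $\cG'$ be a network such that the laws of the balls of radius $C_1t$ about the roots of $\cG'$ and $\cG$ are within total variation distance $v/12$. Suppose that on $\cG'$ almost every $\lambda\in I$ is almost surely regular. Then, on $\cG'$,
\begin{equation}\label{core}
\int_I\E\,\#\{f\ni o:\ f\text{ is tunable and }\|\chi_f\|\ge e^{ct}\}\,d\lambda\ \ge\ c .
\end{equation}
\end{proposition}

We derive this from three lemmas. The first is deterministic. It shows that the resolvent between distant nodes exceeds the transition probability by an exponential factor. Its proof is in appendix~\ref{a:jensen}.

\begin{lemma}\label{l:jensen}
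There are $\gamma,\theta>0$, a compact set $I\subset\cO$, and a real polynomial $Q$ with $|Q|\le m^2$ on $K$, such that the following holds for all large $t$. On any graph and for any couplings in $[a,b]$, if
\begin{equation}\label{far}
(P^t)_{ij}>0,\qquad d(i,j)\ge vt/2,\qquad\|Q(L)^t\delta_i\|\le m^{2t},
\end{equation}
then $|\{\lambda\in I:|G_{ij}|\ge e^{\gamma t}(P^t)_{ij}\}|\ge\theta$.
\end{lemma}

The second lemma counts resonances. It turns $\ell^2$ bounds on the resolvent into an $\ell^1$ bound over tunable edges.

\begin{lemma}\label{l:res}
Fix a graph, a node $i$, an energy $\lambda$ and $M\ge1$. Put $Z_f=|G(\delta_i,\nabla_f)|$ if $\lambda$ is regular, $f$ is tunable, $\|G\delta_i\|\le M$ and $\|G\nabla_f\|\le M$. Otherwise put $Z_f=0$. Then $\sum_f\E Z_f\le CM^4$, where $C$ depends only on $\Delta,a,b,p_-$.
\end{lemma}

\begin{proof}
Write $u=G\delta_i$. Fix $f$ and all other couplings, and suppose that $Z_f\ne0$ for some value $J_f^0\in[a,b]$. At that value $|1/g_{ff}|=|J_f^0-\Sigma_f|\le b$. Hence $\|\chi_f\|\le bM$, and $\alpha=\chi_f(i)$ satisfies $0<|\alpha|\le bM$. By \eqref{rank1}, the energy is regular for every $J_f\ne\Sigma_f$, and
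\[
\langle\nabla_f,u\rangle=\frac{\alpha}{J_f-\Sigma_f},\qquad u-\langle\nabla_f,u\rangle\chi_f\ \text{ does not depend on }J_f .
\]
For every value of $J_f$ with $Z_f\neq0$ we have $Z_f=|\alpha g_{ff}|\le\sqrt2M|\alpha|$.

Let $\ell=(b-a)|\alpha|/(2bM)$, so that $\ell\le(b-a)/2$. Since $\Sigma_f\in(a,b)$, the event $\ell/2\le|J_f-\Sigma_f|\le\ell$ has probability at least $p_-\ell/2$. On this event $M\le|\langle\nabla_f,u\rangle|\le CM$. Comparison with the value $J_f^0$ then gives $\|u\|\le CM^2$. Therefore
\[
\E Z_f\le CM^2\,\Prob\big(\lambda\text{ is regular},\ \|u\|\le CM^2,\ |\langle\nabla_f,u\rangle|\ge M\big).
\]
Because $\sum_f\langle\nabla_f,u\rangle^2\le2\Delta\|u\|^2$, at most $CM^2$ of these events occur at once. Summing over $f$ proves the lemma.
\end{proof}

Lemma~\ref{l:jensen} gives large matrix elements, but Lemma~\ref{l:res} needs them to fall on tunable edges. The third lemma shows that a local change of the couplings achieves this. Given $\xi_1,\dots,\xi_n\in\sigma_0$, $\varepsilon>0$ and an integer $r\ge1$, call a node $j$ \emph{rich} if for each $k$ there is a real unit vector $\varphi_k$, supported within distance $r$ of $j$, with
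\[
\|(L_0-\xi_k)\varphi_k\|\le\varepsilon .
\]
This depends only on the graph. By Weyl's criterion, the probability that $\cG$ is infinite and $o$ is not rich tends to zero as $r\to\infty$. Let $B_j$ be the set of edges with an endpoint within distance $r$ of $j$. At regular energies put $Y_j=\max_{e\in B_j}\|G\nabla_e\|$.

\begin{lemma}\label{l:surg}
Let $I\subset\cO$ be compact and let $\zeta>0$. One can choose $\xi_1,\dots,\xi_n$ and $\varepsilon$, and then for each $r$ a number $\kappa>0$, with the following property. Fix any graph and a rich node $j$, and obtain $J'$ from $J$ by resampling the couplings in $B_j$ independently.
\begin{itemize}
\item[(i)] Suppose that almost every $\lambda\in I$ is almost surely lossless. Then for almost every $J$ there is an exceptional set of measure at most $\zeta$ such that, for all other $\lambda\in I$, some $f\in B_j$ is tunable for $J'$ with conditional probability at least $\kappa$.
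\item[(ii)] Suppose that almost every $\lambda\in I$ is almost surely regular, and let $A$ be a fixed bounded linear map from $\ell^2$ to a Hilbert space. Then the conclusion of (i) holds for the smaller event that $\lambda$ is regular for $J$ and $J'$, and some $f\in B_j$ is tunable for $J'$ with
\[
\|AG'\nabla_f\|\ge\kappa\max_{e\in B_j}\|AG\nabla_e\|,\qquad|g'_{ff}|\le1/\kappa,\qquad Y_j'\le Y_j/\kappa .
\]
\end{itemize}
\end{lemma}

The proof is in appendix~\ref{a:surg}.

\begin{proof}[Proof of Proposition~\ref{p:core}]
Take $\gamma,\theta,I,Q$ from Lemma~\ref{l:jensen}, and apply Lemma~\ref{l:surg} with $\zeta=v\theta/40$. Choose $r$ so large that $\cG$ is infinite with a root that is not rich with probability at most $v/24$. The constants below do not depend on $t$ or $\cG'$.

For a property $\mathcal A$ of the pair $(o,j)$, write $\Pi(\mathcal A)=\E\sum_j(P^t)_{oj}\one_{\mathcal A}$. This is the probability that $(o,X_t)$ has the property. Call $(o,j)$ \emph{admissible} if both nodes are rich and \eqref{far} holds with $i=o$.

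On $\cG$ we have $d(o,X_t)\le t$ and $\E\,d(o,X_t)\ge vt$, so $\Pi(d(o,j)\ge vt/2)\ge v/2$. The contribution of finite graphs to this probability tends to zero. On infinite graphs the last condition in \eqref{far} holds, because the spectrum lies in $K$. Requiring both nodes to be rich costs at most $v/12$. Thus admissible pairs have probability at least $v/3$ for large $t$. For a suitable $C_1$, admissibility and $(P^t)_{oj}$ are determined by the weighted ball of radius $C_1t$. Hence on $\cG'$, where we work from now on,
\[
\Pi(\text{admissible})\ge v/4 .
\]

Call $\lambda\in I$ \emph{good} for $(o,j)$ if the pair is admissible, $|G_{oj}|\ge e^{\gamma t}(P^t)_{oj}$, and $\lambda$ is not exceptional in Lemma~\ref{l:surg}(ii) for the node $j$ and the map $A=\langle\delta_o,\cdot\rangle$. For an admissible pair the good energies have measure at least $\theta-\zeta\ge\theta/2$. Therefore
\begin{equation}\label{lower}
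\int_I\Pi(\lambda\text{ is good})\,d\lambda\ge v\theta/8 .
\end{equation}

Let $M=e^{\gamma t/10}$. Suppose that $\lambda$ is good and $Y_o,Y_j\le M$. For every node $k$,
\[
\lambda G\delta_k=GL\delta_k-\delta_k,\qquad L\delta_k=\sum_{e\ni k}\pm J_e\nabla_e .
\]
Since $\min I>0$ and $j\ne o$, the cases $k=o$ and $k=j$ give
\begin{equation}\label{nodeedge}
\|G\delta_o\|\le CM,\qquad\max_{e\in B_j}|G(\delta_o,\nabla_e)|\ge c\,e^{\gamma t}(P^t)_{oj}.
\end{equation}
Now resample $B_j$. With conditional probability at least $\kappa$, we have $Y'_j\le CM$ and there is a tunable $f\in B_j$ with
\[
|G'(\delta_o,\nabla_f)|\ge c\,e^{\gamma t}(P^t)_{oj}.
\]
Here $P$ still refers to the original couplings. On the same event, the identity
\[
G'\delta_o=G\delta_o-\sum_{e\in B_j}(J'_e-J_e)\,G(\nabla_e,\delta_o)\,G'\nabla_e
\]
gives $\|G'\delta_o\|\le CM^2$.

Define $Z_f$ as in Lemma~\ref{l:res}, with $i=o$ and with $CM^2$ in place of $M$. Given the graph, $J'$ has the same law as $J$. Averaging over the couplings only, we obtain
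\[
e^{\gamma t}\,\E\big[(P^t)_{oj}\one\{\lambda\text{ is good},\ Y_o,Y_j\le M\}\big]\le C\sum_{f\in B_j}\E Z_f .
\]
Each edge lies in boundedly many sets $B_j$. Summing over $j$ and applying Lemma~\ref{l:res} yields
\[
\Pi(\lambda\text{ is good},\ Y_o,Y_j\le M)\le CM^8e^{-\gamma t}=Ce^{-\gamma t/5}.
\]
For large $t$ this is negligible in \eqref{lower}. Under $\Pi$ the network has the same law seen from $o$ and from $j$, so
\[
\int_I\Prob(o\text{ is rich},\ Y_o>M)\,d\lambda\ge v\theta/20=2\zeta .
\]

Finally, apply Lemma~\ref{l:surg}(ii) at the root with $A$ the identity. The exceptional energies remove at most $\zeta$ from the last integral. The tunable edge supplied by the lemma has $\|\chi'_f\|=\|G'\nabla_f\|/|g'_{ff}|\ge\kappa^2M$. Hence
\[
\int_I\E\,\#\{f\in B_o:\ f\text{ is tunable and }\|\chi_f\|\ge\kappa^2M\}\,d\lambda\ge\kappa\zeta .
\]
Mass transport replaces $B_o$ by the edges at $o$, at the cost of a constant factor. This proves \eqref{core}.
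\end{proof}

\section{Results for infinite and finite networks}
\label{s:res}

\subsection{Continuous spectrum}

\begin{theorem}\label{t:inf}
Let $\cG$ be an infinite ergodic network with speed $v>0$, for instance an ergodic network that is not hyperfinite. There is a deterministic Borel set $\mathcal S\subset\mathbb R$ such that, almost surely, $L$ has no eigenvalue in $\mathcal S$ and the spectral projection $\one_{\mathcal S}(L)$ is nonzero.
\end{theorem}

\begin{proof}
We first separate the two spectral types by a deterministic set, in the spirit of \cite{SW,JL}.

Fix $\lambda$, two edges $e\neq f$ that share a node, and all couplings except $J_e$. We claim that at most one value of $J_e$ satisfies
\[
\nabla_f\in\Ran(L-\lambda),\qquad\nabla_e\notin\Ran(L-\lambda),\qquad g_{ef}\ne0 .
\]
Suppose that $J_e$ and $J'_e=J_e+s$ both do, with $s\neq0$. The limits $u$ and $u'$ of $G(\lambda+i\eta)\nabla_f$ and $G'(\lambda+i\eta)\nabla_f$ exist in $\ell^2$. They satisfy $(L-\lambda)(u-u')=sg'_{ef}\nabla_e$, which is a contradiction.

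By \eqref{small} in appendix~\ref{a:surg}, $g_{ef}\ne0$ for almost every $\lambda$. The graph is connected, so for almost every $\lambda$, almost surely, either all of the vectors $\nabla_f$ lie in $\Ran(L-\lambda)$ or none does. For $\lambda\ne0$ the first case is equivalent to regularity, since $\lambda\delta_k=L\delta_k-(L-\lambda)\delta_k$.

Regularity does not depend on the root, so it has probability $0$ or $1$ at each energy. Let $\cR$ be the set of energies where it has probability $1$. Resample a single coupling $J_f$. By Fubini's theorem, the set in (F3) almost surely differs from $\cR$ by a null set, and this null set does not depend on the original $J_f$. By (F2), it almost surely has $\rho_f$-measure zero. Hence the pure point part of $\rho_f$ is its restriction to $\cR$. On an infinite connected graph the vectors $\nabla_f$ span a dense subspace. Thus $\one_{\cR}(L)$ is almost surely the projection onto the pure point subspace.

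Take $\mathcal S=\mathbb R\setminus\cR$. By ergodicity, it remains to exclude that $\one_{\mathcal S}(L)=0$ almost surely. In that case the spectrum is pure point, so almost every energy is almost surely lossless. By (F2), for almost every $\lambda\in\mathcal S$ there is almost surely no tunable edge. Rich nodes exist when $r$ is large enough, so Lemma~\ref{l:surg}(i) gives $|I\cap\mathcal S|\le\zeta$ for every compact $I\subset\cO$ and every $\zeta>0$.

Almost every $\lambda\in\cO$ is therefore almost surely regular. Proposition~\ref{p:core} now applies with $\cG'=\cG$ for all large $t$. But $\|\chi_f\|$ is finite at regular energies, so the left side of \eqref{core} tends to zero as $t\to\infty$. This is a contradiction.
\end{proof}

\subsection{Eigenvectors of finite networks}

\begin{theorem}\label{t:fin}
\begin{itemize}
\item[(a)] Every completely localized sequence of graphs with degrees at most $\Delta$ is hyperfinite.
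\item[(b)] For all $g,\epsilon>0$ there are $c>0$ and $N_0$, depending also on $\Delta$ and $p_J$, with the following property. On every graph with $N\ge N_0$ nodes for which the second smallest eigenvalue of $L_0$ is at least $g$,
\[
\E\,\#\{\mu:I_2(\psi_\mu)\le\epsilon\}\ge cN .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The moments of $\rho_o$ are local quantities. Hence $\rho_o$ converges in law along any locally convergent sequence of graphs.

(a) Suppose that the sequence is completely localized but not hyperfinite. Then there are $\alpha>0$ and a locally convergent subsequence whose $k$th graph cannot be cut into components of size at most $k$ by deleting $\alpha N$ edges.

Let $\Phi_\epsilon(\nu)$ be the total mass of the atoms of a measure $\nu$ that have size at least $\epsilon$. This functional is upper semicontinuous on probability measures on $[0,\Lambda]$, and $1-W_N(\epsilon)\le\E\,\Phi_\epsilon(\rho_o)$. Letting $N\to\infty$ and then $\epsilon\to0$ shows that $\rho_o$ is almost surely pure point in the limit network. By unimodularity the same holds at every node.

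Theorem~\ref{t:inf} now shows that almost every infinite ergodic component has speed zero. Finite components have speed zero as well. So $\E\,d(o,X_t)/t\to0$ in the limit network. Fix $t$ such that the right side of \eqref{cut} in appendix~\ref{a:hyp} is smaller than $\alpha$. By local convergence this remains true for the $k$th graph when $k$ is large. That graph can then be cut into components of size at most $(\Delta+1)^t$ by deleting at most $\alpha N$ edges, which is a contradiction.

(b) If the claim fails, there is a locally convergent sequence of such graphs, with $N\to\infty$, along which the expected fraction tends to zero. The graphs are connected, so the limit is infinite. By the gap assumption, a set of $pN$ nodes has at least $gp(1-p)N$ boundary edges.

This has two consequences. First, the limit is ergodic. Indeed, a root-independent event can be approximated by local events, and these define node sets of nearly the same density with arbitrarily few boundary edges per node. Second, the limit has positive speed. Otherwise \eqref{cut} would cut the graphs into bounded pieces using arbitrarily few edges per node, and a union of pieces containing about half of the nodes would have too small a boundary.

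Theorem~\ref{t:inf} gives a set $\mathcal S$ with $\rho(\mathcal S)>0$ in the limit. For $\beta>0$, choose a finite union $U$ of closed intervals with $\rho(\partial U)=0$ and $\rho(U\triangle\mathcal S)\le\beta$. The expected fraction of eigenvalues in $U$ tends to $\rho(U)\ge\rho(\mathcal S)-\beta$. Moreover,
\[
\frac1N\,\E\sum_{\lambda_\mu\in U}I_2(\psi_\mu)\le\E\,(\rho_o\otimes\rho_o)\{(\lambda,\lambda):\lambda\in U\}.
\]
The set on the right is closed, and the limiting $\rho_o$ has no atoms in $\mathcal S$. So the upper limit of the right side is at most $\rho(U\setminus\mathcal S)\le\beta$. By Markov's inequality, the lower limit of the expected fraction with $I_2\le\epsilon$ is at least $\rho(\mathcal S)-\beta-\beta/\epsilon$. This is positive for small $\beta$, which is a contradiction.
\end{proof}

\subsection{Multifractal exponents}

When finite graphs resemble their limit over logarithmic distances, Proposition~\ref{p:core} applies to them directly and gives a power law.

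\begin{theorem}\label{t:poly}
Let $\cG$ be a network with positive speed that is ergodic when conditioned to be infinite. Let $\cG_N$ be possibly random graphs with $N$ nodes. Suppose that, for some $\beta>0$, the total variation distance between the laws of the balls of radius $\beta\log N$ about a uniform node of $\cG_N$ and about the root of $\cG$ tends to zero. Then there is $c>0$ such that, for large $N$,
\[
W_N(N^{-c})\ge c .
\]
In particular, the expected number of eigenvectors that satisfy
\[
I_q(\psi_\mu)\ge\tfrac c2\,N^{c(1-q)}\quad\text{for all }0<q<1
\]
is at least $cN/2$. Here expectations include the randomness of the graph.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{p:core} with $t=\lfloor\beta\log N/C_1\rfloor$. Then $M=e^{ct}$ is at least a fixed positive power of $N$.

Fix an edge $f$ and all other couplings. Let $Z$ be the set of energies in $I$ that are regular for one reference value of $J_f$, and at which $f$ is tunable and $\|\chi_f\|\ge M$. For any other value of $J_f$, a normalized eigenvector $\psi$ with eigenvalue in $Z$ is a multiple of $\chi_f$. Since $\langle\nabla_f,\chi_f\rangle=1$, it satisfies $|\langle\nabla_f,\psi\rangle|\le1/M$. By (F2), the average of $\rho_f(Z)$ over $J_f$ is at least $p_-|Z|$. Thus \eqref{core} implies
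\[
\frac1N\,\E\sum_{\mu,f}\langle\nabla_f,\psi_\mu\rangle^2\,\one\{|\langle\nabla_f,\psi_\mu\rangle|\le1/M\}\ge c .
\]

Each $\psi_\mu$ has at most $M$ nodes with $\psi_{\mu,i}^2>1/M$. The edges at these nodes contribute at most $\Delta/M$ to its sum over $f$. The other edges contribute at most $2\Delta\sum_i\psi_{\mu,i}^2\one\{\psi_{\mu,i}^2\le1/M\}$. This proves the first claim, after decreasing $c$.

It follows that, in expectation, at least $cN/2$ eigenvectors have weight at least $c/2$ on nodes with $\psi_{\mu,i}^2\le N^{-c}$. At those nodes $|\psi_{\mu,i}|^{2q}\ge N^{c(1-q)}\psi_{\mu,i}^2$, which proves the second claim.
\end{proof}

We give two examples. First, take the configuration model with independent degrees drawn from a law $p_k$ on $\{0,\dots,\Delta\}$ with $\sum_kk(k-2)p_k>0$, and erase self-loops and repeated edges. For small $\beta$, the usual exploration coupling identifies the ball of radius $\beta\log N$ with that of the unimodular Galton--Watson tree \cite{vdH}. Conditioned to be infinite, this tree is ergodic and has mean degree greater than two, so it is not hyperfinite \cite{LPP,AL}. The theorem therefore covers every supercritical truncation of the negative binomial law used in \cite{source}. A positive fraction of the eigenvectors have $\tau(q)\le-c(1-q)$ for $0<q<1$, whereas the infinite-connectivity model has $\tau(q)=0$ for $q>1/2$.

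Second, take the Cayley graphs of $SL_3(\mathbb Z/n\mathbb Z)$ defined by a fixed finite generating set of $SL_3(\mathbb Z)$. They agree with the Cayley graph of this non-amenable group up to a radius of order $\log n$. The theorem applies although every node lies on short loops.

\subsection{On-site disorder}

A random potential breaks the row constraint. If it is weak, the exponential gain in Lemma~\ref{l:jensen} absorbs the resulting loss.

\begin{theorem}\label{t:and}
Let $\cG$ be an infinite ergodic network on which the walk with transition matrix $1-L_0/(2\Delta+1)$ has positive speed, for instance an ergodic network that is not hyperfinite. There is $w_0>0$ with the following property. Let $0<w\le w_0$, and let the variables $V_i$ be independent, with a common density that is bounded above and below by positive constants on $[0,w]$ and vanishes elsewhere. Then the conclusion of Theorem~\ref{t:inf} holds for $H=L_0+\mathrm{diag}(V_i)$.
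\end{theorem}

On a regular graph, $H$ is the Anderson model up to a shift of the energy. The proof is in appendix~\ref{a:and}.

\section{Summary and conclusions}
\label{s:sum}

For bounded degrees and the coupling laws of section~\ref{s:def}, no amount of heterogeneity can completely localize the Laplacian of a non-hyperfinite network. Degrees and couplings may localize most eigenvectors, but a positive fraction of the spectral weight remains delocalized. The complete statistical localization found in \cite{source} is therefore a feature of the infinite-connectivity limit. Our constants are not uniform in $\Delta$, so the results are consistent with that calculation.

Both the geometry and the randomness matter. On a chain, where the speed is zero, disorder localizes all states \cite{DKS}. Without disorder, the Laplacian can have pure point spectrum even on a non-amenable Cayley graph. This happens for a lamplighter group over a free group when the finite lamp group is large enough \cite{LNW}. On that graph, Theorem~\ref{t:inf} shows that arbitrarily weak random couplings create continuous spectrum.

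We have not determined whether the continuous spectrum is absolutely continuous, nor where the mobility edges lie. The fractions and exponents produced by the proof are very small. Unbounded degrees and discrete coupling laws are not covered. Neither are couplings of both signs, the second regime of \cite{source}, for which the comparison with a random walk is lost.

\appendix
\numberwithin{equation}{section}

\section{Comparison of the resolvent with the random walk}
\label{a:jensen}

We prove Lemma~\ref{l:jensen}. For background on harmonic measure and Hardy classes, see \cite{GM,Duren}.

\paragraph{Choice of the domain.}
Set
\[
R=\max\{\Lambda+2,\ \Lambda m^{-4/v}\},\qquad x=\frac{\Lambda^2}{144R},\qquad\gamma=\frac x\Lambda .
\]
For $0<\epsilon\le\min\{1,x/2\}$, let $K_\epsilon$ be the closed $\epsilon$-neighbourhood of $K$ in $\mathbb R$. It is a finite union of intervals. Let $\omega$ be the harmonic measure of the domain $D=\{|z|<R\}\setminus K_\epsilon$, seen from $-x$.

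The function $\mathrm{Re}\sqrt{-z-x/2}$ is subharmonic in the plane and vanishes on $K_\epsilon$. It is at most $\sqrt{2R}$ on the circle $|z|=R$, and it equals $\sqrt{x/2}$ at $-x$. Hence
\begin{equation}\label{circle}
\omega(\{|z|=R\})\ge\sqrt{x/(4R)}=6\gamma .
\end{equation}

The set $K_\epsilon\setminus\cO$ lies within distance $\epsilon$ of the countable compact set $K\setminus\cO$. Planar Brownian motion started at $-x$ almost surely avoids that set, so $\omega(K_\epsilon\setminus\cO)\to0$ as $\epsilon\to0$. We can therefore fix $\epsilon$ and a compact set $I\subset\cO$ such that
\begin{equation}\label{rest}
\omega(K_\epsilon\setminus I)\,\log(1/m)\le\gamma .
\end{equation}
Let $U$ be the open $\epsilon/2$-neighbourhood of $K$ in $\mathbb R$. On $K_\epsilon$, the measure $\omega$ has a density that is bounded away from the endpoints of the intervals, and in particular is bounded on a neighbourhood of $\overline U$. By the Weierstrass theorem, choose $Q$ with $|Q|\le m^2$ on $K$ and $|Q|\ge1$ on $[0,\Lambda]\setminus U$.

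\paragraph{Bounds away from the spectrum.}
Assume \eqref{far}, and write $p=(P^t)_{ij}$, so that $p\ge m^t$. Put
\[
F(z)=\langle\one_U(L)\delta_i,G(z)\delta_j\rangle,\qquad h(z)=\log\frac{|F(z)|}p .
\]
The difference $G_{ij}(z)-F(z)$ is the Cauchy transform of a measure on $[0,\Lambda]$. Its total variation is at most
\[
\|\delta_i-\one_U(L)\delta_i\|\le\|Q(L)^t\delta_i\|\le m^{2t}\le m^tp .
\]

At $z=-x$, every term of the following series is nonnegative, so
\begin{equation}\label{neumann}
G_{ij}(-x)=\frac1{\Lambda+x}\sum_{n\ge0}\Big(\frac\Lambda{\Lambda+x}\Big)^n(P^n)_{ij}\ge\frac{e^{-\gamma t}p}{\Lambda+x}.
\end{equation}
Since $m\le1/4$ and $\gamma\le1/144$, it follows that $h(-x)\ge-2\gamma t$ for large $t$.

On the circle $|z|=R$ we use $(L^n)_{ij}=0$ for $n<d(i,j)$. This gives
\[
|G_{ij}(z)|\le\frac{(\Lambda/R)^{vt/2}}{R-\Lambda}\le\frac{m^{2t}}2 .
\]
Hence $|F|\le m^{2t}$ and $h\le t\log m\le-t$ on the circle.

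\paragraph{Jensen's inequality.}
The function $F$ is the Cauchy transform of a real measure supported in $\overline U$. It is analytic near the circle and near the endpoints of $K_\epsilon$. By Smirnov's theorem on Cauchy transforms, it belongs to the Hardy class $H^{1/2}(D)$. Hence $h(-x)\le\int h\,d\omega$. The boundary values of $|F|$ from above and below agree. Using \eqref{circle}, we obtain
\[
\int_{K_\epsilon}h\,d\omega\ge-2\gamma t+6\gamma t=4\gamma t .
\]

Let $\mathcal E=\{\lambda\in I:h(\lambda)\ge2\gamma t\}$. Everywhere $h\le t\log(1/m)+\log^+|F|$. Moreover $\int\log^+|F|\,d\omega\le C$, by (F1) and the density bound near $\overline U$, and because $F$ is uniformly bounded elsewhere. With \eqref{rest}, this gives
\[
4\gamma t\le2\gamma t+\gamma t+t\log(1/m)\,\omega(\mathcal E)+C .
\]
Thus $\omega(\mathcal E)\ge\gamma/(2\log(1/m))$ for large $t$. The density bound yields $|\mathcal E|\ge2\theta$ for a constant $\theta>0$.

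By (F1), $|G_{ij}-F|\le p$ outside a set of energies of measure at most $C_0m^t\le\theta$. On the rest of $\mathcal E$ we have $|G_{ij}|\ge(e^{2\gamma t}-1)p\ge e^{\gamma t}p$ for large $t$. \qed

\section{Local resampling of the couplings}
\label{a:surg}

\paragraph{Neighbouring edges.}
We first show that, for distinct edges $e,f$ that share a node and for any couplings in $[a,b]$,
\begin{equation}\label{small}
|\{\lambda\in[0,\Lambda]:|g_{ef}|<y\}|\le\frac C{\log(1/y)}\qquad(0<y<1).
\end{equation}
We have $\langle\nabla_e,\nabla_f\rangle=\pm1$ and $zG(z)=LG(z)-1$. Hence $|\langle\nabla_e,G(4i\Lambda)\nabla_f\rangle|\ge1/(8\Lambda)$. By (F1), $\int_{\mathbb R}\log^+|g_{ef}|\,d\lambda\le2C_0$. Jensen's inequality in the upper half-plane therefore gives
\[
\int_{\mathbb R}\frac{\log^+(1/|g_{ef}|)}{\lambda^2+16\Lambda^2}\,d\lambda\le C .
\]
This proves \eqref{small}, and shows that $g_{ef}\ne0$ almost everywhere on $\mathbb R$.

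\paragraph{Proof of Lemma~\ref{l:surg}(i).}
This is a local version of Wegner's lower bound on the density of states \cite{Wegner}. Cover $I$ by intervals $(a\xi_k,b\xi_k)$, $k=1,\dots,n$, with $\xi_k\in\sigma_0\setminus\{0\}$. Choose $\varepsilon<\min\{(b-a)/2,\xi_1,\dots,\xi_n\}$ so that
\[
4nC_0(b+2\Delta)\varepsilon\le\zeta/2 .
\]
Write $B=B_j$. Its cardinality $n_B$ is bounded in terms of $r$ and $\Delta$.

Let $J^-$ and $J^+$ agree with $J$ outside $B$. On $B$, let their entries be independent and uniform on $[a,a+\varepsilon]$ and on $[b-\varepsilon,b]$, respectively. Every edge that meets the support of $\varphi_k$ lies in $B$. Hence the vectors
\[
u_k^-=(L^--a\xi_k)\varphi_k,\qquad u_k^+=(L^+-b\xi_k)\varphi_k
\]
have norm at most $(b+2\Delta)\varepsilon$. At lossless energies,
\[
(a\xi_k-\lambda)\,G^-(\varphi_k,\varphi_k)=1-G^-(\varphi_k,u_k^-),\qquad
(b\xi_k-\lambda)\,G^+(\varphi_k,\varphi_k)=1-G^+(\varphi_k,u_k^+).
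\]
For each $J^\pm$, (F1) shows that all the right sides are positive outside a set of energies in $I$ of measure at most $\zeta/4$. By Fubini's theorem and Markov's inequality, outside a set of measure $\zeta/2$ they are all positive with probability at least $1/2$. On that event, if $\lambda\in(a\xi_k,b\xi_k)$, then
\[
G^-(\varphi_k,\varphi_k)<0<G^+(\varphi_k,\varphi_k).
\]

Pass from $J^-$ to $J^+$ by replacing one coupling at a time, in a fixed order. Each intermediate configuration has a density at most $(\varepsilon p_-)^{-n_B}$ with respect to the conditional law of $J'$. In particular, for almost every $J$ and $\lambda$, the energy is almost surely lossless for all of these configurations.

At some step $G(\varphi_k,\varphi_k)$ increases. That step adds some $s>0$ to a coupling $J_f$, so \eqref{rank1} forces $1+sg_{ff}<0$. Equivalently, $J_f<\Sigma_f<J_f+s$, and $f$ is tunable. One of the $n_B$ steps must have this property with probability at least $1/(2n_B)$. Therefore $J'$ has a tunable edge in $B$ with conditional probability at least
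\[
\kappa_0=(\varepsilon p_-)^{n_B}/(2n_B).
\]

\paragraph{Proof of Lemma~\ref{l:surg}(ii).}
Use (F1), \eqref{small}, Fubini's theorem and Markov's inequality to choose $y>0$, uniformly in the graph and in $J$, such that the following hold outside a further set of energies of measure $\zeta/2$.
\begin{itemize}
\item The energy is regular for $J$, and $|g_{ef}|\le1/y$ for all $e,f\in B$.
\item With conditional probability at least $1-\kappa_0/4$, the energy is regular for $J'$, $|g'_{ef}|\le1/y$ for all $e,f\in B$, and $|g'_{ef}|\ge y$ for all distinct $e,f\in B$ that share a node.
\end{itemize}
Put $s_e=J'_e-J_e$ and $U_f=AG'\nabla_f$. The resolvent identity has the two forms
\[
G\nabla_f-G'\nabla_f=\sum_{e\in B}s_e\,g'_{ef}\,G\nabla_e=\sum_{e\in B}s_e\,g_{ef}\,G'\nabla_e .
\]
On the events above, with $T=1+n_Bb/y$, they give
\begin{equation}\label{compare}
Y'_j\le TY_j,\qquad\max_{e\in B}\|AG\nabla_e\|\le T\max_{e\in B}\|U_e\| .
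\end{equation}

It remains to show that the norms $\|U_f\|$ are likely to be comparable. Let $e\ne f$ share a node, and fix all couplings of $J'$ except the one at $e$. For $\delta\in(0,1)$, call a value of this coupling \emph{bad} if the energy is regular and
\[
|g'_{ee}|\le1/y,\qquad|g'_{ef}|\ge y,\qquad\|U_f\|<\delta\|U_e\| .
\]
By \eqref{rank1}, adding $s$ to the coupling replaces the pair $(U_e,U_f)$ by a scalar multiple of
\[
\big(U_e,\ (1+sg'_{ee})U_f-sg'_{ef}U_e\big).
\]
If the values before and after this change are both bad, the triangle inequality gives $|s|y<\delta(2+b/y)$. So the bad values have probability at most $p_+\delta(2+b/y)/y$.

Choose $\delta$ so that the sum of these probabilities over the ordered pairs in $B$ is at most $\kappa_0/4$. With conditional probability at least $\kappa_0/2$, the bounds above hold, no pair is bad, and $B$ contains a tunable edge. Any two edges of $B$ are joined by a chain of neighbouring edges of $B$. Hence on this event $\|U_f\|\ge\delta^{n_B}\max_{e\in B}\|U_e\|$ for every $f\in B$. Together with \eqref{compare}, this proves (ii) with
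\[
\kappa=\min\{\kappa_0/2,\ y,\ \delta^{n_B}/T\}.
\]
Since $n_B$ is bounded, $\kappa$ can be chosen uniformly in the graph and in $j$. \qed

\section{Zero speed implies hyperfiniteness}
\label{a:hyp}

This implication is known from the entropy theory of random walks \cite{KV,AL,BC}. We include a quantitative proof because we also need it for finite graphs. The rounding step is a standard form of correlated sampling \cite{KT}.

\begin{lemma}
For every network and every $t\ge1$ there is a jointly unimodular random set of edges whose deletion leaves components of size at most $(\Delta+1)^t$, and for which
\begin{equation}\label{cut}
\E\,\#\{\text{deleted edges at }o\}\le C\Big(\frac{\E\,d(o,X_t)+\log(t+1)}t\Big)^{1/2}.
\end{equation}
The constant $C$ depends only on $\Delta$ and $m$.
\end{lemma}

\begin{proof}
Let $\pi^n_i$ be the $i$th row of $P^n$, and let $S_n$ be the expected Shannon entropy of $\pi^n_o$. A node can be specified by its distance from $o$ and its position on the corresponding sphere. Hence
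\[
S_t\le\log(t+1)+\E\,d(o,X_t)\log\Delta .
\]
By mass transport,
\[
S_{n+1}-S_n=\E\sum_jP_{oj}\,\mathrm{KL}(\pi^n_j\,\|\,\pi^{n+1}_o),
\]
where $\mathrm{KL}$ is the relative entropy. Since $S_0=0$, this increment is at most $S_t/t$ for some $n<t$. We have $P_{oj}\ge m$ when $j=o$ or $j$ is a neighbour of $o$. Pinsker's inequality and the triangle inequality therefore give
\[
\E\sum_{j\sim o}\|\pi^n_o-\pi^n_j\|_1\le C\sqrt{S_t/t}.
\]

Attach independent exponential variables $T_k$ of mean one to the nodes. Let each node $i$ choose the node $k$ that minimizes $T_k/\pi^n_i(k)$. Two nodes with rows $\pi,\pi'$ both choose $k$ with probability at least
\[
\frac{\min\{\pi(k),\pi'(k)\}}{\sum_l\max\{\pi(l),\pi'(l)\}} .
\]
Summing over $k$ shows that their choices differ with probability at most $\|\pi-\pi'\|_1$. Delete every edge whose endpoints choose differently. Each remaining component lies within distance $n$ of its common choice, and \eqref{cut} follows.
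\end{proof}

\section{The proof for on-site disorder}
\label{a:and}

We repeat the proof of Theorem~\ref{t:inf} for $H$, with $w\le1$. The rank-one terms are now indexed by nodes. Replace $\nabla_f$ by $\delta_f$, $J_f$ by $V_f$, and $[a,b]$ by $[0,w]$. Replace edges that share a node by adjacent nodes, and let $B_j$ be the ball of radius $r$ about $j$. Put
\[
\Lambda=2\Delta+1,\quad P=1-L_0/\Lambda,\quad m=1/\Lambda,\quad K=\sigma_0+[0,w],\quad\cO=\sigma_0+(0,w).
\]
Then $0\le H\le\Lambda$, the spectrum of $H$ lies in $K$, and $K\setminus\cO$ is finite. Appendix~\ref{a:hyp} applies to this $P$ as it stands. Four steps change.

\begin{enumerate}
\item The constants $R,x,\gamma$ of appendix~\ref{a:jensen} do not depend on $w$. Take $w_0=\min\{1,x/2\}$. We have
\[
H+x=(\Lambda+w+x)-\big(\Lambda P+\mathrm{diag}(w-V_i)\big),
\]
and $w-V_i\ge0$. So \eqref{neumann} is replaced by $G_{ij}(-x)\ge e^{-3\gamma t/2}p/(\Lambda+w+x)$. This still gives $h(-x)\ge-2\gamma t$ for large $t$.
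\item For adjacent nodes $e,f$ and $z=iY$ with $Y>0$, we have $|\langle\delta_e,G(z)\delta_f\rangle-z^{-2}|\le\Lambda^2/Y^3$. Jensen's inequality at $Y=2\Lambda^2$ proves \eqref{small}.
\item In the proof of Lemma~\ref{l:surg}(i), the numbers $a\xi_k$ and $b\xi_k$ become $\xi_k$ and $\xi_k+w$. We allow $\xi_k=0$ and drop the restriction $\varepsilon<\xi_k$. The vectors $u_k^\pm$ have norm at most $2\varepsilon$.
\item The bounds \eqref{nodeedge} are immediate, because $o\in B_o$ and $j\in B_j$. Likewise, regularity now means exactly that all the vectors $\delta_f$ lie in $\Ran(H-\lambda)$.
\end{enumerate}

The remaining steps carry over with the stated replacements. This proves Theorem~\ref{t:and}. \qed

\end{document}
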